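# A Universal Experiment for Learning Linear-Quadratic Regulators

Claude

*Autonomous unpublished manuscript*

## Abstract

The best input for learning about a linear system depends on the system and on the task. We show that little is lost by knowing neither. Consider fully observed linear systems with $d$ states and inputs in total, Gaussian noise of known covariance, episodes that start from rest, and an almost sure bound on the exploration energy. We construct one adaptive experiment with $O(d(N+\log^2(d/\delta)))$ episodes whose data can simulate any adaptive $N$-episode experiment, within $\delta$ in total variation, for all system matrices at once. No stability, controllability or norm assumption is needed, and the number of episodes does not depend on their length. The factor $d$ is optimal when the episode length is at least the state dimension.

As a consequence, we characterize the high-probability local minimax excess cost of learning a linear-quadratic regulator at every sample size. Up to a fixed shift in confidence and a factor $O(d^2)$ in sample size, it is the value of a robust control problem that involves no data. The uncertainty set is described, up to dimension factors, by a time-weighted controllability Gramian. Without adaptivity, or under partial observation, the overhead of a universal experiment is at least proportional to the episode length.

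## 1 Introduction

Lee, Ziemann, Tsiamis, Sandberg and Matni (2023) proved a lower bound on the excess cost of a linear-quadratic regulator (LQR) learned from offline data. It holds for every energy-bounded exploration policy, including one designed with knowledge of the nominal system. To cover all such policies, they bound the available information by a signal-to-noise ratio built from a controllability Gramian and an input-to-state gain.

This leaves two questions. What is the true signal-to-noise ratio in each parameter direction? And can a learner who does not know the system collect it? Good inputs must be tuned to resonances that may be arbitrarily narrow, so finding the experiment could be much harder than running it. Existing instance-optimal guarantees for LQR apply only after a burn-in governed by stability margins and system norms. In the hard examples of Lee et al., those quantities are unbounded or exponential in the dimension.

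We answer both questions, up to dimension factors, for every system and sample size. The main step is to compare experiments directly, before any task is chosen.

**Notation.** The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. The letters $C,c$ denote positive universal constants. A matrix applied to a stacked signal acts at each time step. For a signal $z=(Z_t)$, let $\mathrm{Gr}(z)=\sum_t Z_tZ_t^\top$. The letter $\Xi$ denotes a matrix of independent standard normal entries. Throughout, $\delta\in(0,1/2)$,
$$d=d_x+d_u,\qquad \ell=\log(2d/\delta),\qquad L=4+2\log d .$$

**Problem Formulation.** A plant $(A_0,B)$ is driven by $FX_t+U_t$, where $F$ is a known gain and $U_t\in\mathbb R^{d_u}$ is an exploratory input. The gain need not be stabilizing. The noise is i.i.d. Gaussian with known positive definite covariance, which we make the identity by a change of coordinates. With $A=A_0+BF$, $\theta=[A\ B]$ and $Z_t=(X_t,U_t)$, an *episode* of length $T\ge2$ is
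$$X_{t+1}=\theta Z_t+W_t,\qquad X_0=0,\qquad t=0,\dots,T-1 .$$

An *experiment* $\pi$ runs a fixed number $N$ of episodes. It chooses each input from all earlier observations and internal randomness. Its data consist of the states, the inputs and that randomness, and have law $\mathbf P^\pi_\theta$.

Let $\gamma=\sigma^2T>0$ be the energy allowed per episode. The experiment has a *hard budget* if $\sum_{n,t}\|U_{t,n}\|^2\le N\gamma$ almost surely. It has a *mean budget* if this holds in expectation under every $\theta$. Up to indexing, the latter is the constraint of Lee et al.

Following Blackwell (1953) and Le Cam (1964), an experiment $\mathsf U$ *simulates* $\pi$ within $\delta$ if there is a randomized map $\mathsf S$, not depending on $\theta$, such that
$$\mathrm{TV}(\mathsf S\mathbf P^{\mathsf U}_\theta,\ \mathbf P^\pi_\theta)\le\delta\qquad\text{for all }\theta .$$
Any guarantee that holds with some probability after running $\pi$ then holds after running $\mathsf U$, with at most $\delta$ more failure probability.

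We stack an episode as
$$z=\mathcal T_\theta w+\mathcal G_\theta u,$$
where $\mathcal T_\theta$ and $\mathcal G_\theta$ are the block Toeplitz maps from the noise and the input to $(Z_0,\dots,Z_{T-1})$. We omit the subscript for the true system. A *design* is a matrix $\Lambda\succeq0$ with $\operatorname{tr}\Lambda\le\gamma$. It is run by drawing $u\sim\mathcal N(0,\Lambda)$ afresh in each episode. Its information matrix is $\Gamma_\theta(\Lambda)=\mathbf E\,\mathrm{Gr}(z)$, which is affine in $\Lambda$ and satisfies $\Gamma_\theta(\Lambda)\succeq\Gamma_\theta(0)$.

If $z'$ is the response of $\theta+\Delta$ to the same $(w,u)$, then the model error acts as additional noise:
$$z'=z+\mathcal T_\theta\Delta z'. \tag{1}$$

### 1.1 Contributions

The formal version of the following statement is given in Theorem 2.8 and Proposition 3.1.

**Theorem 1.1 (Main result, informal).** *One experiment with $O(d(N+\ell^2))$ episodes simulates every hard-budget experiment with $N$ episodes within $\delta$, on every linear system. If $T\ge d_x$, any experiment with this property needs $\Omega(dN)$ episodes.*

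Thus the price of knowing neither the system nor the task is a factor of order $d$ once $N\ge\ell^2$. It is at most of order $d\ell^2$ even when $N=1$. We draw three further conclusions.

- **Learning reduces to robust control.** Consider a ball of radius $r\le1$ around $\theta$ in a natural information norm. With fewer than order $r^{-2}$ episodes, no learner improves on the best randomized robust gain for this ball. With order $d^2r^{-2}$ episodes, one learner matches that gain at every $\theta$. Both statements allow a fixed shift in confidence (Theorem 3.2).
- **The signal-to-noise ratio has a closed form.** Up to factors of order $d$, it is a noise Gramian plus a time-weighted controllability Gramian (Proposition 3.3).
- **Adaptivity and state observation are needed.** Without either, the overhead is $\Omega(T)$, already with two states (Proposition 3.1).

### 1.2 Related Work

**Learning Controllers Offline.** Dean et al. (2019) and Mania et al. (2019) give finite-sample upper bounds. Fujinami et al. (2025) compare the burn-in of certainty equivalence, robust synthesis and domain randomization. Lower bounds are given by Lee et al. (2023) and, under partial observation, by Lee et al. (2026). Those lower bounds rest on derivatives of the optimal controller or of the cost. Theorem 3.2 needs no smoothness.

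**Experiment Design.** The closest results are those of Wagenmaker and Jamieson (2020) and Wagenmaker, Simchowitz and Jamieson (2021). For a stable system and a specified task, they match an oracle design up to constants after a system-dependent burn-in. They need no resets and lose no factor $d$, so they remain stronger for a single smooth task with abundant data. Our result covers all tasks, all sample sizes and unstable systems.

Chatzikiriakos et al. (2025) study finite model classes, and Ito and Proutiere (2026) study conditionally centered inputs. Peregudin and Dinh (2026) compare predetermined and plant-informed experiments for robust stabilization under spectral conditions.

**System Identification.** Tu et al. (2022) showed that order $d$ independent trajectories suffice for least squares to attain its usual rate under a fixed design, without mixing. In the noiseless controllable case, one persistently exciting trajectory determines all others (Willems et al., 2005). Theorem 1.1 is a statistical counterpart of that fact. Universal inputs for set-membership identification are studied by Shakouri et al. (2026).

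## 2 The Universal Experiment

The experiment first finds a design that excites every direction nearly as well as any input can. It then converts data from that design into one Gaussian observation of $\theta$, from which other experiments can be replayed. Longer proofs are in Appendix A.

Call a design $\Lambda$ *$\kappa$-covering* if $\Gamma=\Gamma_\theta(\Lambda)$ is positive definite and
$$\gamma\,\|\Gamma^{-1/2}\mathcal G\|^2\le\kappa d .$$
A positive semidefinite matrix is bounded by its trace times the identity. A $\kappa$-covering design therefore satisfies
$$\mathrm{Gr}(\mathcal Gu)\preceq \kappa d\,\frac{\|u\|^2}{\gamma}\,\Gamma\qquad\text{for every input }u. \tag{2}$$

We begin with two standard facts. Here $G$ is the sum of $\mathrm{Gr}(z)$ over the episodes in question, and $\hat\theta$ is the least-squares estimate.

**Lemma 2.1.** *Let $x\ge1$. Each of the following holds with probability at least $1-e^{-x}$.*

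1. *For $m\ge C(d+x)$ episodes of a design with information matrix $\Gamma$, we have $m\Gamma/2\preceq G\preceq2m\Gamma$.*
2. *For any experiment and any fixed $V\succ0$, at all times when $G\succeq V/2$,*
$$\|(\hat\theta-\theta)G^{1/2}\|^2\le C\big(\log\det(I+V^{-1}G)+d+x\big).$$

Taking $V=m\Gamma\succ0$ gives, with probability at least $1-2e^{-x}$,
$$\|(\hat\theta-\theta)\Gamma^{1/2}\|^2\le C(d+x)/m. \tag{3}$$
With zero input, the same bound holds for estimating $A$, using the state block of $\Gamma_\theta(0)$.

By (1), a model error is amplified by $\mathcal T$. The next lemma shows that wherever this amplification is large, the noise alone supplies correspondingly large information. This is why stability margins never enter.

**Lemma 2.2.** *For every matrix $M$ with at most $d$ rows,*
$$\|M\mathcal T\|^2\le L\,\|M\Gamma_\theta(0)M^\top\|.$$

The experiment starts by observing the system without input. This locates the poles well enough to excite them, whatever $B$ may be.

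**Lemma 2.3 (Listening).** *From $CL(d+x)$ episodes with zero input, one can compute a design that is $Cd^3$-covering with probability at least $1-e^{-x}$.*

We improve this design with a greedy rule, an adaptive version of the sequential method of Wynn (1970). A different greedy rule for linear systems appears in Blanke and Lelarge (2022). Given a design $\Lambda$ and an integer $m$, a *round* proceeds as follows.

1. Run $m$ episodes of $\Lambda$.
2. For $i=1,\dots,m$, form $G_i$ and $\hat\theta_i$ from the data collected so far in the round. Run one episode whose input $u_i$ is a top right singular vector of $G_i^{-1/2}\mathcal G_{\hat\theta_i}$, scaled so that $\|u_i\|^2=\gamma$. Use $u_i=0$ if $G_i$ is singular.
3. Return $\Lambda'=\frac12\Lambda+\frac1{2m}\sum_iu_iu_i^\top$.

**Lemma 2.4 (Refinement).** *Suppose that $\Lambda$ is $\kappa$-covering, $\kappa\ge2$, and $m\ge CL(d\log\kappa+x)$. With probability at least $1-e^{-x}$, the design $\Lambda'$ is $256\log(10\kappa)$-covering.*

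**Proposition 2.5.** *There are a universal constant $\kappa_\star$ and a procedure with at most $Cd\ell^2$ episodes that, for every $\theta$, returns a $\kappa_\star$-covering design with probability at least $1-\delta$.*

*Proof.* Choose $\kappa_\star\ge4$ such that $256\log(10\kappa)\le\sqrt\kappa$ for all $\kappa\ge\kappa_\star$. Start with Lemma 2.3 and $\kappa_0=Cd^3$. While $\kappa_j>\kappa_\star$, apply Lemma 2.4 and set $\kappa_{j+1}=\sqrt{\kappa_j}$.

There are at most $C\log(2d)$ rounds, so $x=C\ell$ suffices for a union bound. Since $\sum_j\log\kappa_j\le2\log\kappa_0$, the number of episodes is at most $CL(d\log\kappa_0+\ell\log(2d))\le Cd\ell^2$. ∎

Domination of information matrices does not by itself give simulation, because the regressors depend on the noise. The next lemma removes this dependence. It builds on the predictable weights of Deshpande et al. (2018), adding a variance completion and a geometric batch schedule.

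**Lemma 2.6 (A Gaussian observation).** *Let $\Gamma=\Gamma_\theta(\Lambda)\succ0$ and $\tau\ge1$. From at most $C(\tau+d\log^2(2\tau d/\delta))$ episodes of $\Lambda$, one can compute $\hat\Gamma$ and $\check\theta$ with the following property. The matrix $\hat\Gamma$ depends only on an initial batch. With probability at least $1-\delta$ over that batch, $\hat\Gamma\succeq\Gamma/2$ and the conditional law of $\check\theta$ is within $\delta$ in total variation of the law of*
$$\theta+\Xi(\tau\hat\Gamma)^{-1/2}.$$

A Gaussian observation can be spent one transition at a time. Each step is the Gaussian splitting identity known as data fission (Leiner et al., 2023).

**Lemma 2.7 (Replay).** *Let $\Omega\succ0$ be known. From $\check\theta=\theta+\Xi\Omega^{-1/2}$, one can generate the data of any experiment $\pi$ with total variation error at most $\mathbf P^\pi_\theta(G\not\prec\Omega)$, where $G$ is the Gram matrix of all its regressors.*

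*Proof.* Set $Y=\check\theta\Omega$. It has mean $\theta\Omega$ and independent Gaussian rows with covariance $\Omega$. Run $\pi$ on simulated states. When it produces a regressor $Z$, stop unless $\Omega'=\Omega-ZZ^\top\succ0$. Otherwise draw the next state and update $Y$ by
$$X\sim\mathcal N\big(Y\Omega^{-1}Z,\ (1-Z^\top\Omega^{-1}Z)I\big),\qquad Y'=Y-XZ^\top .$$

Given the simulated past, $X\sim\mathcal N(\theta Z,I)$. Each row of $Y$ has covariance $Z$ with the corresponding entry of $X$. Hence $Y'$ is independent of $X$, with mean $\theta\Omega'$ and independent Gaussian rows of covariance $\Omega'$.

Continue with $(Y',\Omega')$. By induction, the simulated and real experiments have the same law until the stopping condition occurs. ∎

We can now state the main result.

**Theorem 2.8 (Universal experiment).** *For every $N\ge1$ there is a hard-budget experiment $\mathsf U$, depending only on $(d_x,d_u,T,\gamma,N,\delta)$, with at most*
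$$Cd\,(N+\ell^2)$$
*episodes and the following property. For every $N$-episode experiment $\pi$ there is a randomized map $\mathsf S$ such that, for all $\theta\in\mathbb R^{d_x\times d}$,*
$$\mathrm{TV}(\mathsf S\mathbf P^{\mathsf U}_\theta,\ \mathbf P^\pi_\theta)\le\delta+\mathbf P^\pi_\theta\Big(\sum_{n,t}\|U_{t,n}\|^2>N\gamma\Big).$$
*In particular, $\mathsf U$ simulates every hard-budget $N$-episode experiment within $\delta$.*

*Proof.* Run Proposition 2.5. Then run Lemma 2.6 on the resulting design with $\tau=C(dN+\ell)$. Use $\delta/5$ in both. The simulator applies Lemma 2.7 with $\Omega=\tau\hat\Gamma$.

Condition on the design being $\kappa_\star$-covering and on the initial batch being good. Consider an independent real run of $\pi$. Its noise sequences $w_n$ are i.i.d., however its inputs are chosen. Apply Lemma 2.1(1), adding independent noise sequences if $N$ is small. With probability at least $1-\delta/5$,
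$$\sum_n\mathrm{Gr}(\mathcal Tw_n)\preceq C(N+d+\ell)\,\Gamma_\theta(0).$$
If the energy is also at most $N\gamma$, then (2) gives
$$G\preceq2\sum_n\mathrm{Gr}(\mathcal Tw_n)+2\sum_n\mathrm{Gr}(\mathcal Gu_n)\prec\tfrac\tau2\Gamma\preceq\Omega,$$
provided the constant in $\tau$ is large enough. This proves the bound with $4\delta/5$ in place of $\delta$.

It remains to enforce a hard budget for $\mathsf U$. Let $M_0$ be the number of episodes used so far, which we may take to be at least $C\ell$. Given the past, each input is either deterministic with energy at most $\gamma$ or drawn from a design. In both cases $\mathbf E[e^{\|u\|^2/(4\gamma)}\mid\text{past}]\le e^{1/2}$.

The total energy therefore exceeds $4M_0\gamma$ with probability at most $e^{-M_0/2}\le\delta/5$. Switch the input off if it would exceed that level, and append $3M_0$ episodes with zero input. ∎

For experiments with only a mean budget, apply the theorem with $\lceil N/\delta\rceil$ in place of $N$. Markov's inequality then gives simulation within $2\delta$.

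## 3 Consequences of Universality

Proofs for this section are in Appendix B.

### 3.1 Dimensional Dependence

The overhead in Theorem 2.8 has the right order. Two features of the setting are also essential.

**Proposition 3.1.** *Suppose that a mean-budget experiment with $M$ episodes simulates every hard-budget $N$-episode experiment within $1/10$, on all systems with stable $A$.*

1. *If $T\ge d_x$, then $M\ge cdN$.*
2. *If $d_x\ge2$ and its inputs do not depend on the observations, then $M\ge cTN$.*
3. *Suppose instead that all experiments observe only $Y_t=C_yX_t+V_t$, with $C_y\in\mathbb R^{d_x\times d_x}$ unknown and $V_t$ independent standard normal noise. If $d_x\ge2$, then $M\ge cTN$, even with adaptive inputs.*

### 3.2 Excess Cost at Every Sample Size

Fix cost matrices $Q\succeq0$ and $R\succ0$. Let $\Theta$ be any set of parameters for which $(A_0,B)$ is stabilizable and $(A_0,Q^{1/2})$ is detectable. It may encode arbitrary prior knowledge.

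Let $P(\theta)$ be the Riccati solution, $K(\theta)$ the optimal gain, and $\Psi(\theta)=R+B^\top P(\theta)B$. As in Lee et al. (2023), the excess cost of a gain $K$ is
$$\mathsf{EC}(K,\theta)=\operatorname{tr}\big[(K-K(\theta))^\top\Psi(\theta)(K-K(\theta))\,\Sigma_T(K,\theta)\big].$$
Here $\Sigma_T(K,\theta)=\frac1T\sum_{t<T}\mathbf EX_tX_t^\top$ for the plant run under $K$.

Define the *information norm*
$$\|\Delta\|_\theta^2=\|\Delta\mathcal T_\theta\|_F^2+\gamma\|\Delta\mathcal G_\theta\|^2=\max_\Lambda\operatorname{tr}\big(\Delta\Gamma_\theta(\Lambda)\Delta^\top\big),$$
and let $\mathcal B(\theta,r)=\{\theta'\in\Theta:\|\theta'-\theta\|_\theta\le r\}$.

A *learner* is an experiment followed by a randomized choice of gain $\hat K$. Let $\mathcal{EC}_\alpha(\theta,r,N)$ be the infimum of those $\varepsilon$ for which some hard-budget learner with $N$ episodes satisfies
$$\mathbf P_{\theta'}\big(\mathsf{EC}(\hat K,\theta')>\varepsilon\big)\le\alpha\qquad\text{for all }\theta'\in\mathcal B(\theta,r). \tag{4}$$
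This is the high-probability local minimax excess cost, with both exploration and synthesis tailored to $\theta$. Its value without data,
$$\omega_\alpha(\theta,r)=\mathcal{EC}_\alpha(\theta,r,0),$$
is a robust control quantity. It is the best excess cost that one randomized gain can guarantee on the ball with probability $1-\alpha$.

**Theorem 3.2.** *Fix $\alpha\in(0,1)$ and $r\in(0,1]$.*

1. *Let $\theta\in\Theta$ and $N\le\delta^2/r^2$. If a mean-budget learner with $N$ episodes satisfies (4), then $\varepsilon\ge\omega_{\alpha+\delta}(\theta,r)$.*
2. *For every $N\ge0$ and $\xi>0$, there is one mean-budget learner with at most $Cd\,(N+(d+\ell)/r^2+\ell^2)$ episodes such that, for every $\theta\in\Theta$,*
$$\mathbf P_\theta\big(\mathsf{EC}(\hat K,\theta)\le\mathcal{EC}_\alpha(\theta,r,N)+\xi\big)\ge1-\alpha-\delta .$$
*Its experiment does not depend on $\Theta$, $Q$, $R$, $\alpha$ or $\xi$.*

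For any sample size $n\ge1$, take $r=\delta/\sqrt n$. Part 1 says that $n$ episodes cannot beat robust control at this radius. Part 2 with $N=0$ attains the robust value from $O(d^2n)$ episodes when $\delta$ is fixed.

Alternatively, take $N\ge d+\ell$ and $r^2=(d+\ell)/N$ in part 2. One learner with $O(d(N+\ell^2))$ episodes then matches the locally optimal $N$-episode learner at every system simultaneously. These statements concern sample size. We do not claim that the final choice of gain is computationally efficient.

### 3.3 System-Theoretic Quantities

The information norm is close to an explicit quadratic form. Let $\Gamma^\star=\operatorname{diag}(\Gamma^\star_x,\ \gamma I_{d_u})$, where
$$\Gamma^\star_x=\sum_{k=0}^{T-2}A^k\Big[(T-1-k)\,I+\gamma\min\{k+2,\,T-1-k\}\,BB^\top\Big](A^k)^\top .$$

**Proposition 3.3.** *For all $\theta$ and $\Delta$,*
$$\tfrac1d\operatorname{tr}(\Delta\Gamma^\star\Delta^\top)\le\|\Delta\|^2_\theta\le4d\operatorname{tr}(\Delta\Gamma^\star\Delta^\top).$$

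For stable $A$, write $\mathcal W(M)=\sum_{k\ge0}A^kM(A^k)^\top$. With $\sigma$ fixed and $T\to\infty$,
$$\Gamma^\star_x/T\ \longrightarrow\ \mathcal W(I)+\sigma^2\mathcal W(BB^\top)+\sigma^2\mathcal W\big(\mathcal W(BB^\top)\big).$$
The first two terms are the usual Gramians of the noise and of a white input. The third, a Gramian of a Gramian, measures the benefit of tuning the input.

For small radii, the robust value takes the form proposed by Lee et al.: a sensitivity divided by a signal-to-noise ratio. Let $K'[\Delta]$ be the derivative of $K(\cdot)$ at $\theta$ in direction $\Delta$.

**Proposition 3.4.** *If $\theta$ is an interior point of $\Theta$ and $\alpha<1/2$, then*
$$\lim_{r\to0}\frac{\omega_\alpha(\theta,r)}{r^2}=\max_{\Delta\ne0}\frac{\operatorname{tr}\big(K'[\Delta]^\top\Psi(\theta)K'[\Delta]\,\Sigma_T(K(\theta),\theta)\big)}{\|\Delta\|^2_\theta}.$$

The dependence on direction matters. Take $d_x=2$, $A=0$, $F=0$, $B=e_1$, $Q=I$ and $R=1$. Perturbing $A$ along $e_1e_2^\top$ shows that the limit is at least $1/(2T)$ for every input power, since the input cannot reach the second state. The asymptotic constant of Lee et al. is $O(1/(\sigma^2T))$ for this system, and so vanishes as the power grows.

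## 4 Conclusion

For fully observed linear systems with Gaussian noise and resets, one experiment can replace all others of the same power. Its overhead is of order $d$, up to logarithmic factors for very small $N$. Finding a good experiment therefore adds no system-dependent burn-in. Up to dimension factors, the difficulty of learning an LQR at any sample size is that of robust control over a Gramian ellipsoid.

Simulation in total variation transfers probabilities and bounded losses, so we obtain no upper bound on the expected excess cost. We also leave open whether the additive term $d\ell^2$ can be reduced, and when the robust synthesis step can be carried out efficiently.

## A Proofs from Section 2

### A.1 Proof of Lemma 2.1

For part 1, restrict to the range of $\Gamma$ and whiten. For a unit vector $v$, the variable $v^\top\mathrm{Gr}(z)v$ is the squared norm of a centered Gaussian vector and has mean one. Its subexponential norm is therefore at most $C$. Bernstein's inequality and a $1/4$-net of size $9^d$ give $\|G/m-I\|\le1/2$.

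For part 2, we use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable $Z_t$ and conditionally standard normal $\eta_t$, it states that with probability at least $1-e^{-y}$, at all times,
$$\Big\|(V+G)^{-1/2}\sum_t\eta_tZ_t\Big\|^2\le\log\det(I+V^{-1}G)+2y .$$
Apply it to $\eta_t=v^\top W_t$, with $v$ in a $1/2$-net of the unit sphere of size $5^{d_x}$. The claim follows from $(\hat\theta-\theta)G=\sum_tW_tZ_t^\top$ and $V+G\preceq3G$. ∎

### A.2 Proof of Lemma 2.2

Reversing the output times turns $M\mathcal T$ into a block Hankel matrix $[a_{s+t}]$, with $a_k=0$ for $k\ge T$. The block $a_k$ occurs $k+1$ times, so
$$M\Gamma_\theta(0)M^\top=\sum_k(k+1)a_ka_k^\top .$$
By scaling, assume this matrix is at most $I$. For a signal $y$ with $\sum_s\|y_s\|^2=1$, we must prove
$$\sum_t\Big\|\sum_{k\ge t}a_k^\top y_{k-t}\Big\|^2\le L .$$
Set $Y=\sum_sy_sy_s^\top$ and $b_k=\operatorname{tr}(a_ka_k^\top Y)=\sum_s\|a_k^\top y_s\|^2$. Since $\operatorname{tr}Y=1$, we have $\sum_k(k+1)b_k\le1$. Split the inner sum at $k=d(t+1)$.

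*The range $t\le k<d(t+1)$.* Here $\sum_k1/(k+1)\le1+\log d$. By Cauchy–Schwarz, the squared norm of this part is at most
$$(1+\log d)\sum_{k\ge t}(k+1)\|a_k^\top y_{k-t}\|^2 .$$
The sum over $t$ is at most $1+\log d$.

*The range $k\ge d(t+1)$.* Write $y_s=Y^{1/2}\tilde y_s$ with $\sum_s\|\tilde y_s\|^2=\operatorname{rank}Y\le d$. Then $\|a_k^\top y_s\|\le\sqrt{b_k}\,\|\tilde y_s\|$. The squared norm of this part is therefore at most $d\sum_{k\ge d(t+1)}b_k$. Each $k$ occurs for at most $k/d$ values of $t$, so the sum over $t$ is at most $1$.

The total is at most $2(1+\log d)+2=L$. ∎

### A.3 Proof of Lemma 2.3

**Construction.** Let $\hat A$ be the least-squares estimate, $S$ the $T\times T$ lower shift matrix, and $\chi_A(s)=\det(I-sA)$. Evaluating a formal power series at the nilpotent matrix $S$ gives its Toeplitz matrix. Put $p=\lceil\log_2(8d_x)\rceil$ and
$$\mathcal V=\{q(S)\,\chi_{\hat A}(S)^{-p}:\ q\text{ a real polynomial},\ \deg q\le pd_x\}.$$
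Choose a basis $V_1,\dots,V_k$ of $\mathcal V$, where $k\le pd_x+1$.

For a $T\times T$ matrix $\lambda\succeq0$ with trace one, let $H(\lambda)=[\operatorname{tr}(V_a\lambda V_b^\top)]_{a,b}$. Note that $H(I/T)\succ0$. Let $\lambda_\circ$ maximize $\det H(\lambda)$. The design $\Lambda$ drives the input channels independently, each with covariance $(\gamma/d_u)\lambda_\circ$.

As in Kiefer and Wolfowitz (1960), first-order optimality gives $\operatorname{tr}(H(\lambda_\circ)^{-1}H(\lambda))\le k$ for every $\lambda$. Hence $H(\lambda)\preceq kH(\lambda_\circ)$. Maximizing over $\lambda$ yields
$$\|V\|^2\le k\operatorname{tr}(V\lambda_\circ V^\top)\qquad\text{for all }V\in\mathcal V. \tag{5}$$

**The true transfer functions are close to $\mathcal V$.** Let $D=A-\hat A$ and define
$$E_0(s)=Ds(I-sA)^{-1},\qquad E(s)=Ds(I-s\hat A)^{-1}.$$
By (3) and Lemma 2.2, $\|E_0(S)\|\le1/3$ with probability at least $1-e^{-x}$. The resolvent identity gives $E=(I+E_0)^{-1}E_0$, so $\|E(S)\|\le1/2$.

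For every complex $\zeta$, we have $\det(I-\zeta E)=\chi_{\hat A+\zeta D}/\chi_{\hat A}$. Multiplying over the $p$-th roots of unity gives
$$h:=\det(I-E^p)=\frac{\chi_A\,f}{\chi_{\hat A}^{\,p}},\qquad f=\prod_{\zeta^p=1,\ \zeta\ne1}\chi_{\hat A+\zeta D}.$$
The polynomial $f$ is real and has degree at most $(p-1)d_x$.

As formal series, $\log h=-\sum_{j\ge1}\operatorname{tr}(E^{pj})/j$. The matrix $(\operatorname{tr}E^{pj})(S)$ is a sum of $d_x$ submatrices of $E(S)^{pj}$. Therefore
$$\|(\log h)(S)\|\le d_x\sum_{j\ge1}2^{-pj}\le\tfrac14,\qquad\text{so}\qquad\|h(S)^{\pm1}\|^2\le2 .$$

Fix $v\in\mathbb R^d$. By Cramer's rule, the map from input channel $j$ to the signal $v^\top Z_t$ is $M_j=(q_j/\chi_A)(S)$ with $\deg q_j\le d_x$. Thus $h(S)M_j=(q_jf/\chi_{\hat A}^p)(S)$ belongs to $\mathcal V$. By (5),
$$\|M_j\|^2\le4k\operatorname{tr}(M_j\lambda_\circ M_j^\top).$$
With $\Gamma=\Gamma_\theta(\Lambda)$, summing over channels gives
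$$\gamma\|v^\top\mathcal G\|^2\le4kd_u\,v^\top\Gamma v. \tag{6}$$

If $v^\top\Gamma v=0$, the noise forces the state part of $v$ to vanish, and (6) then forces the input part to vanish. So $\Gamma\succ0$. Summing (6) over the rows of $\Gamma^{-1/2}$ shows that $\Lambda$ is $4kd_u$-covering. Finally, $4kd_u\le Cd^3$. ∎

### A.4 Proof of Lemma 2.4

Write $\Gamma=\Gamma_\theta(\Lambda)$. Let $z_i=\mathcal Tw_i+\mathcal Gu_i$ be the $i$-th greedy episode, and let $G_{m+1}$ be the final Gram matrix. We use four events. For large $C$, each has probability at least $1-e^{-x}/4$.

**Size of the Gram matrices.** Lemma 2.1(1) gives the first two events:
$$m\Gamma/2\preceq G_1\preceq2m\Gamma,\qquad\sum_i\mathrm{Gr}(\mathcal Tw_i)\preceq2m\Gamma_\theta(0).$$
Consequently,
$$G_{m+1}\preceq2m\Gamma+4m\Gamma_\theta(0)+2\sum_i\mathrm{Gr}(\mathcal Gu_i)\preceq8m\,\Gamma_\theta(\Lambda'). \tag{7}$$
The first inequality and the covering property give $\operatorname{tr}(\Gamma^{-1}G_{m+1})\le6md+2m\kappa d\le5m\kappa d$. By the arithmetic-geometric mean inequality,
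$$\log\det G_{m+1}-\log\det G_1\le d\log(10\kappa). \tag{8}$$

**Each greedy input is nearly optimal.** The third event is Lemma 2.1(2) with $V=m\Gamma$. With $\Delta_i=\hat\theta_i-\theta$, it gives $\|\Delta_iG_i^{1/2}\|^2\le C(d\log\kappa+x)$ for all $i$. Lemma 2.2 gives $\|G_i^{-1/2}\mathcal T\|^2\le2L/m$. By the choice of $m$, the operator
$$R_i=G_i^{-1/2}\,\mathcal T\,\Delta_i\,G_i^{1/2}$$
has norm at most $1/3$.

Identity (1) yields $G_i^{-1/2}\mathcal G=(I-R_i)\,G_i^{-1/2}\mathcal G_{\hat\theta_i}$. Since $u_i$ is a top singular vector of the last factor,
$$\|G_i^{-1/2}\mathcal Gu_i\|^2\ge\Big(\frac{2/3}{4/3}\Big)^2\gamma\|G_i^{-1/2}\mathcal G\|^2\ge\frac a4,\qquad a:=\gamma\|G_{m+1}^{-1/2}\mathcal G\|^2 .$$

**Progress.** Given the past, $\langle G_i^{-1/2}\mathcal Tw_i,\ G_i^{-1/2}\mathcal Gu_i\rangle$ is symmetric. By the Azuma–Hoeffding inequality, it is nonnegative for at least $m/4$ indices, except with probability $e^{-m/8}$. This is the fourth event. At each such index,
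$$\log\det G_{i+1}-\log\det G_i\ge\log\big(1+\|G_i^{-1/2}z_i\|^2\big)\ge\log(1+a/4).$$
The other increments are nonnegative.

By (8), $\log(1+a/4)\le4d\log(10\kappa)/m\le1$. Hence $a\le32d\log(10\kappa)/m$. Finally, (7) gives
$$\gamma\|\Gamma_\theta(\Lambda')^{-1/2}\mathcal G\|^2\le8ma\le256\,d\log(10\kappa). \qquad∎$$

### A.5 Proof of Lemma 2.6

Set $q=15/16$, $J=\lceil C\log(2\tau d/\delta)\rceil$ and $m_\star=\lceil C(d+\log(2J/\delta))\rceil$.

From an initial batch of $m_\star$ episodes, compute $\hat\Gamma=G/m_\star$ and $\hat\theta$. Let $H=(\theta-\hat\theta)\hat\Gamma^{1/2}$. By Lemma 2.1, with probability at least $1-\delta$,
$$\Gamma/2\preceq\hat\Gamma\preceq2\Gamma,\qquad\|H\|_F^2\le d .$$
Condition on such a batch. For later transitions, indexed consecutively by $t$, define
$$\tilde Z_t=\hat\Gamma^{-1/2}Z_t,\qquad y_t=X_{t+1}-\hat\theta Z_t=H\tilde Z_t+W_t .$$

**Weights.** Run batches $j=0,\dots,J-1$ of $m_j=\max\{m_\star,\lceil8\tau q^j\rceil\}$ episodes. The total number of episodes is at most $128\tau+(J+1)(m_\star+1)$, which is within the stated bound.

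Let $\tilde G_j$ be the Gram matrix of the $\tilde Z_t$ in batch $j$. Set
$$R_0=I,\qquad R_{j+1}=\Big(I-\frac{\tilde G_j}{4m_j}\Big)R_j,\qquad g_t=\frac{R_j^\top\tilde Z_t}{4m_j}\quad\text{for }t\text{ in batch }j .$$
If a weight would make the running sum of $g_tg_t^\top$ violate the bound $I/(2\tau)$, replace it and all later weights by zero. Thus $g_t$ is determined before $W_t$, and $V=\sum_tg_tg_t^\top\preceq I/(2\tau)$ always.

With probability at least $1-\delta/2$, all batches satisfy $m_jI/4\preceq\tilde G_j\preceq4m_jI$. On this event $\|R_j\|\le q^j$, and
$$\sum_j\frac{\|R_j^\top\tilde G_jR_j\|}{16m_j^2}\le\sum_j\frac{q^{2j}}{4m_j}\le\frac1{2\tau}.$$
No weight is then replaced, and telescoping gives $\sum_t\tilde Z_tg_t^\top=I-R_J$.

**The noise term is exactly Gaussian.** Draw independent $\Xi_1,\Xi_2$, and put
$$\Upsilon=\sum_tW_tg_t^\top+\Xi_1\Big(\frac I{2\tau}-V\Big)^{1/2}.$$
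For a fixed matrix $\Phi$, the running products of $\exp\big(\mathrm i\,W_t^\top\Phi g_t+\frac12\|\Phi g_t\|^2\big)$ form a bounded martingale with mean one. Integrating out $\Xi_1$ therefore gives
$$\mathbf E\,e^{\mathrm i\langle\Phi,\Upsilon\rangle}=e^{-\|\Phi\|_F^2/(4\tau)} .$$
So $\Upsilon$ has independent $\mathcal N(0,1/(2\tau))$ entries.

**Output.** Compute
$$Y=\sum_ty_tg_t^\top+\Xi_1\Big(\frac I{2\tau}-V\Big)^{1/2}+\frac{\Xi_2}{\sqrt{2\tau}},\qquad\check\theta=\hat\theta+Y\hat\Gamma^{-1/2}.$$
The matrix $Y'=H+\Upsilon+\Xi_2/\sqrt{2\tau}$ has exactly the law of $H+\Xi/\sqrt\tau$.

On the good event, $Y=Y'-HR_J$. Conditionally on everything except $\Xi_2$, the laws of $Y$ and $Y'$ are then Gaussian shifts. Their total variation distance is at most
$$\sqrt{2\tau}\,\|HR_J\|_F\le\sqrt{2\tau d}\,q^J\le\delta/2 .$$
Adding the probability of the bad event proves the lemma. ∎

## B Proofs from Section 3

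We use the chain rule for relative entropy: for any experiment,
$$\mathrm{KL}(\mathbf P_\theta\,\|\,\mathbf P_{\theta+\Delta})=\tfrac12\,\mathbf E_\theta\sum_{n,t}\|\Delta Z_{t,n}\|^2. \tag{9}$$

### B.1 Proof of Proposition 3.1

**A testing argument.** We use pairs $(\theta,\theta+\Delta)$ indexed by $\beta\to\infty$, and an input $u$ of energy $\gamma$, with two properties:

- The signal $\bar y=\Delta\mathcal G_\theta u$ does not depend on $\beta$, and $N\|\bar y\|^2\ge4$.
- Under $\theta+\Delta$ and input $u$, the signal $\Delta z$ tends to $\bar y$ in probability.

Let $\pi$ apply $u$ in all $N$ episodes. Consider the statistic
$$\frac1{\sqrt N\|\bar y\|}\sum_{n,t}\langle X_{t+1,n}-\theta Z_{t,n},\ \bar y_t\rangle .$$
It is standard normal under $\theta$. Under $\theta+\Delta$, it converges to a normal variable with variance one and mean at least $2$.

For large $\beta$, the two laws of $\pi$ are therefore at distance at least $0.6$. The two laws of the simulating experiment $\mathsf U$ must be at distance at least $0.4$. By Pinsker's inequality and (9),
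$$\mathbf E^{\mathsf U}_\theta\sum_{n,t}\|\Delta Z_{t,n}\|^2\ge\tfrac12. \tag{10}$$

**Part 1, inputs.** Take $\theta=0$ and $\Delta_j=\epsilon[0\ \ e_1e_j^\top]$ with $\epsilon^2=4/(N\gamma)$. An input supported on channel $j$ has both properties. Summing (10) over $j$ gives $\epsilon^2M\gamma\ge d_u/2$, so $M\ge d_uN/8$.

**Part 1, states.** Let $O$ be the cyclic shift on $\mathbb R^{d_x}$ and $\rho=2^{-1/T}$. Take $A=\rho O$ and $B=\beta e_1e_1^\top$. Let $\Pi_j$, for $0\le j\le\lfloor d_x/2\rfloor$, be the orthogonal projections onto the real Fourier subspaces of $O$. They sum to $I$. Set $\Delta_j=(\epsilon/\beta)[\Pi_j\ \ 0]$.

The perturbed system is stable for large $\beta$. Dividing its state by $\beta$ shows that $\Delta_jz\to\bar y$.

A unit Fourier eigenvector has first coordinate of modulus $d_x^{-1/2}$. After phases are removed by diagonal unitaries, the map from the first input to its coefficient is strictly lower triangular, with entries at least $\beta/(2\sqrt{d_x})$ below the diagonal. Testing on constant vectors gives
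$$\|\Delta_j\mathcal G_\theta\|\ge\frac{\epsilon\,(T-1)}{4\sqrt{d_x}}\ge\frac{\epsilon T}{8\sqrt{d_x}} .$$
A real matrix has the same norm over $\mathbb R$ and $\mathbb C$. So (10) holds for every $j$ if $\epsilon^2=256d_x/(N\gamma T^2)$.

At a fixed time, the coordinates of the input response involve disjoint sets of at most $\lceil T/d_x\rceil\le2T/d_x$ inputs. Its energy over an episode is therefore at most $2\beta^2T^2\|u\|^2/d_x$. Summing (10) over $j$ gives
$$\frac{d_x}4\le\frac{\epsilon^2}{\beta^2}\,\mathbf E^{\mathsf U}_\theta\sum_{n,t}\|X_{t,n}\|^2\le\frac{4\epsilon^2T^2M\gamma}{d_x}+O(\beta^{-2})=\frac{1024M}N+O(\beta^{-2}).$$
Hence $M\ge cd_xN$. Together with the bound for inputs, this proves part 1.

**Part 2.** Let $A$ be $\rho$ times a rotation by an angle $\varphi$ on the first two coordinates, and zero elsewhere. Keep $B=\beta e_1e_1^\top$ and take $\Delta=(\epsilon/\beta)[I\ \ 0]$. The gain calculation above, with $2$ in place of $d_x$, gives (10) for $\epsilon^2=512/(N\gamma T^2)$.

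For a fixed input, averaging over $\varphi\in[0,2\pi)$ removes all cross terms from the energy of the input response. The average is at most $\beta^2T\|u\|^2$. The law of the inputs depends on neither $\varphi$ nor $\beta$. So for some $\varphi$,
$$\tfrac12\le2\epsilon^2TM\gamma+O(\beta^{-2}),$$
and $M\ge cTN$.

**Part 3.** Use $(A,B,\epsilon)$ from part 2, and compare $C_y=0$ with $C_y=(\epsilon/\beta)I$. The same test applies, with $Y_t$ in place of the residual.

By data processing from the joint law of states and outputs, the relative entropy is at most $\frac12(\epsilon/\beta)^2\,\mathbf E\sum\|X_{t,n}\|^2$, with the expectation taken under $C_y=0$. Under that hypothesis the observations are pure noise. Even adaptive inputs then have a law independent of $\varphi$ and $\beta$, so the averaging argument of part 2 applies. ∎

### B.2 Proof of Theorem 3.2

**Part 1.** We have $\|\Delta z\|^2\le2\|\Delta\mathcal Tw\|^2+2\|\Delta\mathcal G\|^2\|u\|^2$. By (9), every mean-budget experiment satisfies
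$$\mathrm{KL}(\mathbf P_\theta\,\|\,\mathbf P_{\theta'})\le N\|\theta'-\theta\|_\theta^2\le\delta^2\qquad\text{for }\theta'\in\mathcal B(\theta,r).$$
The total variation distance is therefore at most $\delta$. Draw a gain from the law of $\hat K$ under $\theta$. This rule uses no data and satisfies (4) with $\alpha+\delta$ in place of $\alpha$.

**Part 2.** We first show that the norm varies slowly. If $\|\Delta\|_\theta\le1/4$, then
$$\tfrac23\|M\|_\theta\le\|M\|_{\theta+\Delta}\le\tfrac43\|M\|_\theta\qquad\text{for every }M. \tag{11}$$
To see this, apply $M$ to (1), take $L^2$ norms, and maximize over designs. Since $\|M\mathcal T_\theta\|\le\|M\|_\theta$,
$$\big|\|M\|_{\theta+\Delta}-\|M\|_\theta\big|\le\|M\|_\theta\,\|\Delta\|_{\theta+\Delta}.$$
The choice $M=\Delta$ gives $\|\Delta\|_{\theta+\Delta}\le1/3$, and (11) follows.

The learner runs Proposition 2.5, followed by $m=\lceil Cd(d+\ell)/r^2\rceil$ episodes of the resulting design. Let $\hat\theta$ be the least-squares estimate from those $m$ episodes. By (3), with probability at least $1-\delta/2$,
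$$\|\hat\theta-\theta\|_\theta^2\le\|(\hat\theta-\theta)\Gamma^{1/2}\|^2\big(\|\Gamma^{-1/2}\mathcal T\|_F^2+\gamma\|\Gamma^{-1/2}\mathcal G\|^2\big)\le\frac{C(d+\ell)(1+\kappa_\star)d}m\le\frac{r^2}{64}.$$

Let $\tilde\theta$ be the first rational matrix, in a fixed enumeration, with $\|\tilde\theta-\hat\theta\|_{\hat\theta}\le r/12$. On the event above, (11) gives $\|\tilde\theta-\theta\|_\theta\le r/4$. A second application gives
$$\theta\in\mathcal B(\tilde\theta,r/3)\subseteq\mathcal B(\theta,r). \tag{12}$$

For each of the countably many possible $\tilde\theta$, fix in advance an $N$-episode learner that comes within $\xi$ of $\mathcal{EC}_\alpha(\tilde\theta,r/3,N)$. If $N\ge1$, run the universal experiment on fresh episodes with error $\delta/2$, and simulate the selected learner. If $N=0$, draw its gain directly.

By (12), the selected learner's guarantee applies to the true system, and its value is at most $\mathcal{EC}_\alpha(\theta,r,N)+\xi$. The total failure probability is at most $\alpha+\delta$. ∎

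### B.3 Proof of Proposition 3.3

The impulse response of $\mathcal G$ is $g_k=\bar A^k\bar B$, where
$$\bar A=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad\bar B=\begin{bmatrix}0\\I\end{bmatrix}.$$
Let $a=\lceil T/2\rceil$ and $b=T+1-a$. Form the block Hankel matrix $H=[\Delta g_{i+j}]$ with $0\le i<a$ and $0\le j<b$. It has rank at most $d$. The block $\Delta g_k$ occurs $\min\{k+1,T-k\}$ times, so
$$\operatorname{tr}(\Delta\Gamma^\star\Delta^\top)=\|\Delta\mathcal T\|_F^2+\gamma\|H\|_F^2 .$$

After its block columns are reversed, $H$ is a submatrix of $\Delta\mathcal G$. Hence $\|H\|_F^2\le d\|\Delta\mathcal G\|^2$.

For the converse, we use a finite-horizon form of the argument of Boyd and Doyle (1987). Every $\Delta g_k$ with $k<T$ occurs on the main block diagonal of $H$ or on the diagonal just above it. The norms of the blocks on either diagonal sum to at most $\|H\|_*$. Thus
$$\|\Delta\mathcal G\|\le\sum_{k<T}\|\Delta g_k\|\le2\|H\|_*\le2\sqrt d\,\|H\|_F. \qquad∎$$

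### B.4 Proof of Proposition 3.4

Write $|M|^2=\operatorname{tr}(M^\top\Psi(\theta)M\,\Sigma_T(K(\theta),\theta))$, and let $s$ be the claimed limit. The optimal gain is smooth near $\theta$. Uniformly over $\|\Delta\|_\theta\le r$,
$$\mathsf{EC}(K(\theta),\theta+\Delta)=|K'[\Delta]|^2+o(r^2).$$
Always choosing $K(\theta)$ gives $\omega_\alpha(\theta,r)\le sr^2+o(r^2)$.

For the converse, take a maximizer $\Delta$ with $\|\Delta\|_\theta=1$, and let $\theta_\pm=\theta\pm r\Delta$. Suppose that a rule without data satisfies (4) with $\varepsilon=O(r^2)$. Since $\alpha<1/2$, some gain $K$ has excess cost at most $\varepsilon$ at both $\theta_+$ and $\theta_-$.

The bounds $\Sigma_T\succeq I/2$ and $\Psi\succeq R$ imply $K=K(\theta)+O(r)$. Therefore
$$\mathsf{EC}(K,\theta_\pm)=\big|K-K(\theta)\mp rK'[\Delta]\big|^2+o(r^2).$$
By the parallelogram identity, the larger of these two values is at least $sr^2-o(r^2)$. ∎
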